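# How Much Context Does One Attention Layer Need? A Width–Context Law for Single-index Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Most theories of in-context learning compute the error of a particular architecture. We determine what the best one-layer Transformer can do on single-index tasks, allowing softmax or linear heads, arbitrary embeddings and a computationally unrestricted readout. Consider a bounded smooth teacher with Gaussian label noise and generative exponent $k$, in dimension $d$. For even $k$, the critical context length at width $m$ is $d^{k/2+1}/\sqrt m$, at every polynomially subquadratic width. For odd $k$ it is $d^{(k+1)/2}$, at every width up to linear. Both statements hold up to factors $d^{o(1)}$, and the lower bounds use no hardness assumption. At the usual width $\Theta(d)$ and for $k\ge2$, one layer thus needs $\sqrt d$ times more demonstrations than the best known efficient algorithms, whereas $T$ layers lose at most $d^{1/(2T)}$. For odd $k$ and sublinear width we also obtain the exact optimal learning curve. One linear head followed by a scalar nonlinearity attains it.

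## 1 Introduction

A Transformer learns in context when it predicts the label of a query from demonstrations placed in its prompt [1]. For linear targets and linear attention, the error is known exactly in high dimension [2]. Single-index targets are the standard next step, because the model must both find a direction and apply a nonlinearity. Certain trained Transformers provably learn them [3, 4], while linear attention alone captures only their linear component [5].

Gu, Xu and Zdeborová [6] showed that the position of the nonlinearity changes the required context length $L$. Their *kernel learner* applies it before attention and needs $L\asymp d^j$ for the degree-$j$ component of the teacher. Their *feature learner* applies it after attention and needs only $L\asymp d$, provided the teacher has a linear component. They ask what happens with learned embeddings, jointly trained readouts, softmax attention, more layers, and teachers with no linear component. We address these questions together by optimizing over all one-layer architectures.

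The benchmark is set by the generative exponent $k$ of Damian et al. [7]. Efficient algorithms succeed with $d^{\max(1,k/2)}$ samples, which is optimal for statistical queries and low-degree polynomials. Joshi et al. [8] traced this rate to the spherical harmonics of degree one and two.

Known lower bounds for one attention layer use the fact that the query receives a short message from the context [9, 10]. Recurrent algorithms share this limitation, and memory–sample tradeoffs are known for them in related models [11, 12]. Such arguments cannot give our result, because a single pass with $O(d)$ numbers in memory beats our lower bound (Theorem 3). We use a stronger property: attention computes a *mergeable summary* [13] of the demonstrations.

The closest earlier results concern PCA with spectral ratio $R$, where linear sketches [14] and mergeable summaries of adversarial streams [15] need size $\Omega(d^2/R^2)$. Our law for $k=2$ has this shape, with $L/d$ in the role of $R$. In our problem, however, the data are i.i.d., the summary is nonlinear and may depend on the query, and only one number must be predicted. Raj and Reddy [16] proposed that depth helps in-context learning through adaptivity. Our results prove a polynomial advantage of this kind.

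We make three contributions.

- **The width–context law.** We find the optimal context exponent of one attention layer for every generative exponent.
- **Optimality of the feature learner.** For odd $k$ and sublinear width, the feature learner with transformed labels has asymptotically the smallest error of all one-layer models, constants included.
- **A separation in depth.** For every $k\ge2$, two layers of width $O(d)$ need polynomially fewer demonstrations than one.

## 2 Settings

### 2.1 Task

The task vector $a$ is drawn from the uniform measure $\pi$ on the unit sphere of $\mathbb R^d$. The query $x_0$ and the inputs $x_1,\dots,x_L$ are i.i.d. $\mathcal N(0,I_d)$. The demonstrations are $z_\ell=(x_\ell,y_\ell)$, where
$$y_\ell=\sigma(a\cdot x_\ell)+\epsilon_\ell,\qquad \epsilon_\ell\overset{\rm iid}\sim\mathcal N(0,\Delta).$$
The generalization error of a prediction $\hat y$ is $\mathcal E=\mathbb E(\sigma(a\cdot x_0)-\hat y)^2$.

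**Assumption 1.** The teacher $\sigma\in C^2(\mathbb R)$ and the variance $\Delta>0$ do not depend on $d$. The functions $\sigma,\sigma',\sigma''$ are bounded. For $G\sim\mathcal N(0,1)$, we have $\mathbb E\sigma(G)=0$ and $\mathbb E\sigma(G)^2=1$.

The zero predictor therefore has error $1$. Let $H_j$ be the orthonormal Hermite polynomials, let $Y=\sigma(G)+\epsilon$, and define
$$c_j=\mathbb E[\sigma(G)H_j(G)],\qquad \lambda_j^2=\mathbb E\big[\mathbb E[H_j(G)\mid Y]^2\big],\qquad k=\min\{j\ge1:\lambda_j\neq0\}.$$
The integer $k$ is the generative exponent. Bounded smooth teachers with Gaussian noise realize every value of $k$ [7]. The teachers of [6] have $c_1\ne0$, and hence $k=1$.

### 2.2 One-layer learner

Set $z_0=(x_0,0)$. Head $h$ gives token $\ell$ a score $s_{h\ell}\in\mathbb R$ and a value $v_{h\ell}\in\mathbb R^{m_h}$. Both are arbitrary measurable functions of $(\ell,x_0,z_\ell)$. The head outputs
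$$o_h=\frac{\sum_{\ell=0}^L e^{s_{h\ell}}v_{h\ell}}{\sum_{\ell=0}^L e^{s_{h\ell}}}\quad\text{(softmax)}\qquad\text{or}\qquad o_h=\frac1L\sum_{\ell=0}^L s_{h\ell}v_{h\ell}\quad\text{(linear)}.\tag{1}$$
The prediction is $\hat y=F(x_0,(o_h)_h)$, and the *width* is $m=\sum_h m_h$.

This covers positional encodings, any key dimension, and tokenwise networks before and after attention. Both learners of [6] have $m=1$. A standard block with model dimension $\Theta(d)$ has $m=\Theta(d)$.

Some regularity is necessary, since one real number could encode the whole prompt. Fix any sequence $p$ with $\log^2d\le p\le d^{o(1)}$.

**Assumption 2.** Scores and coordinates of values are at most $e^p$ in absolute value, and $F(x_0,\cdot)$ is $e^p$-Lipschitz.

Let $\mathcal E^\star(m,L)$ be the infimum of $\mathcal E$ over such learners of width at most $m$. A lower bound on $\mathcal E^\star$ applies to every pretraining procedure and every task pool.

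A *$T$-layer learner* applies (1) $T$ times, with the outputs of earlier layers appended to $x_0$. Only the query token is updated.

## 3 Main results

Throughout, $d\to\infty$, the number $\varepsilon>0$ is fixed, and $L$ is at most polynomial in $d$. Define
$$L_\star(m)=\begin{cases}d^{k/2+1}/\sqrt m,& k\text{ even},\quad 1\le m\le d^{2-\varepsilon},\\[2pt] d^{(k+1)/2},& k\text{ odd},\quad\ 1\le m\le d^{1+o(1)}.\end{cases}$$

**Theorem 1 (width–context law).** For $m$ in these ranges:

1. If $L\le d^{-\varepsilon}L_\star(m)$, then $\mathcal E^\star(m,L)\to1$.
2. If $L\ge d^{\varepsilon}L_\star(m)$, then $\mathcal E^\star(m,L)\to0$ when $k$ is odd or $\sigma$ is even. Otherwise $\limsup\mathcal E^\star(m,L)\le\sum_{j\text{ odd}}c_j^2$, which is below $1$ unless $\sigma$ is odd.

For odd $k$ and $d\le m\le d^{2-\varepsilon}$, part 1 holds with $L_\star=d^{(k+3)/2}/m$.

At width $\Theta(d)$ both parities give $d^{(k+1)/2}$, a factor $\sqrt d$ above the efficient rate when $k\ge2$. For example, take an even teacher with $k=2$, as in phase retrieval with a saturating sensor. At bounded width, no choice of softmax, embedding or readout improves on the scale $d^2$ at which the kernel learner starts to learn. Width $d$ lowers the requirement to $d^{3/2}$. Context length $d^{1+o(1)}$ requires width $d^{2-o(1)}$.

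The restriction to subquadratic width is natural. At width $d^{2+\varepsilon}$ the heads can copy $d^{1+\varepsilon/2}$ demonstrations to the readout, enough for exhaustive search [7]. The proof of part 1 uses only rotation invariance and concentration of $|x|$, so it also covers the spherical inputs of [6].

For odd $k$ we can resolve the transition exactly.

**Theorem 2 (optimal learning curve).** Let $k$ be odd, $1\le m\le d^{1-\varepsilon}$, and $L/d^{(k+1)/2}\to\alpha\in(0,\infty)$. Then
$$\mathcal E^\star(m,L)\longrightarrow1-\sum_{j\ge1}c_j^2r^j,\qquad r=\frac{\beta}{1+\beta},\qquad\beta=\alpha\,k!!\,\lambda_k^2.\tag{2}$$
The limit is attained by $\hat y=F\big(\frac1L\sum_{\ell=1}^L\tilde y_\ell\,x_0\cdot x_\ell\big)$, where $\tilde y_\ell$ is a function of $y_\ell$ and $|x_\ell|$.

The feature learner's error in [6], derived for noiseless labels, has the form (2) with $\beta=\alpha c_1^2$. For $k=1$, Theorem 2 says that in our noisy setting the only possible improvement at these widths is to transform the labels. Additional heads, softmax and nonlinear input embeddings gain nothing.

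**Theorem 3 (depth).** Fix $k\ge2$ and $T\ge1$. If $L\ge d^{k/2+1/(2T)+\varepsilon}$, then a $T$-layer learner of width $2d$ attains the errors in Theorem 1(2). Given the query, its prediction can also be computed in one pass over the demonstrations with $O(d)$ numbers in memory.

The main work is the lower bound, which combines three ideas.

First, label noise lets us regard a random subset of the demonstrations as independent of the task. That subset reaches the output only through its own summary. The information in the output is therefore controlled by one compression map, whose input law does not depend on $a$. This step fails for recurrent models.

Second, a summary of $b$ bits retains Fisher information about $b(L\tau+1/d)$ on $\sqrt d\,a$, where $\tau$ is the strength of the leading harmonic. The two terms reflect averaging demonstrations and storing them.

Third, for even $k$ the leading signal is quadratic in $a$. The coordinate of $a$ along the query can then be read only through what is known about the other coordinates. An integration by parts shows that this costs a second factor $L\tau$. The resulting condition $(L\tau)^2b\gtrsim1$ is the square-root law.

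## 4 Conclusion and Future Work

The context needed by one attention layer is determined by its width and by the generative exponent. The bottleneck is that the layer must choose its statistics before seeing any demonstration. A second layer already relaxes this constraint.

Several cases remain open. Our lower bound needs a bounded teacher and noisy demonstrations, so it does not cover polynomial teachers or noiseless prompts. For odd $k\ge3$ and superlinear width we have not determined the exponent. For even $k$ we have not determined when the odd part of the teacher is learned. Our upper bounds are constructions and do not analyze training, and we do not prove Theorem 3 optimal for $T\ge2$.

## Appendix A. Preliminaries

We write $X\lesssim Y$ for $X\le d^{o(1)}Y$, uniformly in the learner, the query and the task. A quantity is *negligible* if it is $O(d^{-A})$ for every $A$. Gradients on a sphere are tangential, and $\nabla$ without a subscript acts on $a$. Standard facts on spherical harmonics are taken from [17].

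### A.1 Reduction to a mergeable summary

**Lemma 1.** Fix a one-layer learner of polynomial width $m$ and a query $x_0$. There are a commutative monoid with at most $e^b$ elements, where $1\le b\lesssim m$, and maps $S_\ell$ into it with the following property. Put $S_J=\bigoplus_{\ell\in J}S_\ell(z_\ell)$ and $S=S_{\{1,\dots,L\}}$. Then $\hat y$ is within $1/d$ of a function of $S$.

*Proof.* Let $P=\lceil10p\rceil$. All integer sums below are taken modulo an integer $e^{O(P)}$ large enough to prevent overflow.

For a linear head, round $e^Ps_{h\ell}v_{h\ell}$ to an integer vector and add.

For a softmax head, give a token with score $s$ and value $v$ the level $\lfloor s\rfloor$. Its record is the rounding of $e^{P+s-\lfloor s\rfloor}(1,v)$. The summary of a set of tokens consists of its top level $i$ and the sum of the records at each level $i-P,\dots,i$. To merge two summaries, take the larger top level, add level by level, and discard levels outside the window. This operation is commutative and associative, and the empty summary is its identity. The query's own token is merged at the end.

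The softmax denominator is at least $e^i$. Rounding and discarding change it, and each coordinate of the numerator, by $O(Le^{i+p-P})$. So each coordinate of $o_h$ is recovered within $O(Le^{2p-P})$, and $\hat y$ within $O(\sqrt m\,Le^{3p-P})\le1/d$. The product over heads has $b=O(mP^2)$. ∎

Clipping $\hat y$ to $[-\|\sigma\|_\infty,\|\sigma\|_\infty]$ does not increase its error. For lower bounds it therefore suffices to fix $x_0$ and consider uniformly bounded predictors $\varphi(S)$.

### A.2 Teacher expansion

Write $x=R\theta$ with $|\theta|=1$, and put $\omega=(R,y)$. The law of $\omega$ does not depend on $a$. Let $\Lambda(g,y)$ be the density of $Y$ given $G=g$, divided by the density of $Y$. By Assumption 1, each of $\Lambda$, $1/\Lambda$, $|\partial_g\Lambda|$ and $|\partial_g^2\Lambda|$ is at most $Ce^{C|y|}$. Given $\omega$, the direction $\theta$ has density $\Lambda(a\cdot x,y)/\bar\Lambda(\omega)$, where $\bar\Lambda$ is the average of the numerator over uniform $\theta$.

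The event
$$\Omega=\{|y|\le(\log d)^{2/3},\ |R^2-d|\le\sqrt d\log d\}$$
fails with negligible probability. We may therefore redraw $\theta$ uniformly whenever $\omega\notin\Omega$. A demonstration then has law
$$P_a=(1+\psi_a)P_0,\qquad\psi_a(z)=\mathbf 1_\Omega(\omega)\Big(\frac{\Lambda(a\cdot x,y)}{\bar\Lambda(\omega)}-1\Big).$$
Here $P_0$ keeps the law of $\omega$ and makes $\theta$ uniform and independent of it. We write $\mathbb E_a$ and $\mathbb E_0$ for the corresponding expectations.

We have $|\log(1+\psi_a)|\le C(\log d)^{2/3}$. As a function of $a\cdot x$, the first two derivatives of $\psi_a$ are $\lesssim1$ in absolute value.

Let $(Y_{ji})_{i\le D_j}$ be an orthonormal basis of the harmonics of degree $j$. Let $Q_j$ be the Gegenbauer polynomial with $Q_j(1)=1$. Then
$$\psi_a=\sum_{j\ge1}\psi_a^{(j)},\qquad\psi^{(j)}_a=t_j(\omega)D_jQ_j(a\cdot\theta)=t_j(\omega)\sum_iY_{ji}(a)Y_{ji}(\theta),\tag{3}$$
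where $t_j=\mathbb E_a[Q_j(a\cdot\theta)\mid\omega]$. Put $\mu_j=j(j+d-2)/d$, so that $1\le\mu_j\le j^2$. The vector fields $\nabla Y_{ji}/\sqrt{d\mu_j}$ are orthonormal. Finally, set
$$j_0=\begin{cases}1,&k\text{ odd},\\2,&k\text{ even},\end{cases}\qquad\tau=d^{-(k+j_0)/2}.$$

The scales in the next lemma were identified in [8]. We need them pointwise in $\omega$.

**Lemma 2.** Uniformly in $\omega$,
$$t_j^2\lesssim\tau\quad(j\le j_0),\qquad\sum_{j>j_0}\mu_j^2t_j^2\lesssim\tau/d.$$
Moreover, $\bar\Lambda\to1$ uniformly on $\Omega$.

*Proof.* Outside $\Omega$ all $t_j$ vanish, so let $\omega\in\Omega$.

**Step 1: degrees $j>k$.** Parseval's identity gives $\sum_jD_jt_j^2\lesssim1$. For $j>k$ we have $D_j\ge\binom{d+j-2}{j}\ge cj^4d^{k+1}$; when $j\ge k+5$, compare with $\binom{d+j-2}{k+5}$. Hence
$$\sum_{j>k}\mu_j^2t_j^2\lesssim d^{-k-1}\le\tau/d.\tag{4}$$

**Step 2: degrees $j\le k$.** Let $k_j\in\{k,k+1\}$ have the parity of $j$, and put $h=(k_j-j)/2$. For uniform $\theta$, the variable $g=a\cdot x$ has density $C_R(1-g^2/R^2)_+^{(d-3)/2}$ with $C_R=O(1)$. Under this law,
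$$\bar\Lambda\,t_j=\mathbb E\big[(\Lambda(g,y)-1)\,Q_j(g/R)\big].$$
The region $|g|>\log d$ contributes negligibly, here and in the Gaussian integrals below. On $|g|\le\log d$, expanding the logarithm gives
$$(1-g^2/R^2)^{(d-3)/2}=e^{-g^2/2}\exp\Big(\sum_{i\ge1}b_ig^{2i}\Big),\qquad|b_i|\le\Big(\frac{2\log d}{\sqrt d}\Big)^i.$$
The coefficient of $g^{2i}$ in the last exponential is at most $(C\log d/\sqrt d)^i$ in absolute value. Keeping only the terms $i<h$ thus makes an error $\lesssim d^{-h/2}$.

Also, $Q_j(g/R)$ is $d^{-j/2}$ times a polynomial of degree $j$ with bounded coefficients. Its product with the retained terms has degree at most $k_j-2<k$. By the definition of $k$, such polynomials integrate to zero against $(\Lambda(g,y)-1)e^{-g^2/2}$. Therefore
$$t_j^2\lesssim d^{-j-h}=d^{-(k_j+j)/2}.$$
The even integer $k_j+j$ is at least $k+j_0$, and it is at least $k+j_0+2$ when $j>j_0$. This proves the bounds on $t_j$.

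The same expansion with $j=0$ and $h=1$ gives $|\bar\Lambda-1|\lesssim d^{-1/2}$. ∎

## Appendix B. Proof of the lower bound in Theorem 1

### B.1 Demonstrations that do not depend on the task

For a bounded function $f$ with $\mathbb E_0f=0$, define
$$\mathcal A_a[f]=\sum_{\ell=1}^L\int f(z)\,\mathbb E_a[\varphi(S)\mid z_\ell=z]\,P_0(dz).$$
This is the derivative of $\mathbb E_a\varphi(S)$ when $P_a$ moves in the direction $fP_0$.

Choose $\delta<1/2$ with $1/\delta\lesssim1$ and $P_a\ge2\delta P_0$ for all $a$. Generate the prompt as follows. Independently, each index is placed in a set $J$ with probability $\delta$, in a set $J'$ with probability $\delta$, and otherwise in neither. Indices in $J\cup J'$ receive a sample from $P_0$. The others receive a sample from $(P_a-2\delta P_0)/(1-2\delta)$.

Define
$$U_f=\mathbb E_0\Big[\sum_{\ell\in J}f(z_\ell)\ \Big|\ J,S_J\Big].$$
Neither the law of $(J,S_J)$ nor the linear map $f\mapsto U_f$ depends on $a$. Since $S=S_J\oplus S_{J^c}$, conditioning on $J$, $J'$, $S_J$ and $(z_\ell)_{\ell\notin J}$ gives
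$$\mathcal A_a[f]=\delta^{-1}\mathbb E_a\Big[\varphi(S)\sum_{\ell\in J}f(z_\ell)\Big]=\delta^{-1}\mathbb E_a[\varphi(S)U_f].$$
By Cauchy–Schwarz,
$$\mathcal A_a[f]^2\lesssim\mathbb EU_f^2\le L\,\mathbb E_0f^2.\tag{5}$$
This is a form of the classical fact that Fisher information decreases under convolution [18].

If $f$ does not depend on $a$, then
$$\nabla\mathcal A_a[f]=\sum_{\ell\ne\ell'}\iint f(z)\,\nabla\psi_a(z')\,\mathbb E_a[\varphi(S)\mid z_\ell=z,\ z_{\ell'}=z']\,P_0(dz)P_0(dz').$$
The event $\{\ell\in J',\ \ell'\in J\}$ has probability $\delta^2$. The same conditioning therefore gives
$$\nabla\mathcal A_a[f]=\delta^{-2}\,\mathbb E_a\Big[\varphi(S)\Big(\sum_{\ell\in J'}f(z_\ell)\Big)U_{\nabla\psi_a}\Big].\tag{6}$$

### B.2 A compression inequality

We next bound how much of a sum survives in a short message. Bounds of this type for sub-Gaussian scores appear in [19]. Ours uses only the typical size of the Jacobian.

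**Lemma 3.** Let $(\omega_\ell,\theta_\ell)$, $\ell\le n\le L$, be i.i.d. pairs. Assume that $\theta_\ell$ is uniform on the unit sphere of $\mathbb R^d$ or $\mathbb R^{d-1}$ and independent of $\omega_\ell$. For each $\omega$, let $f(\omega,\cdot)$ be a mean-zero $C^1$ map into a separable Hilbert space, with Jacobian $df$. Suppose that
$$\mathbb E\max_\ell\|df(\omega_\ell,\theta_\ell)\|_{\rm op}^2\le dK_1,\qquad\mathbb E|\nabla_\theta\langle v,f\rangle|^2\le dK_2\|v\|^2\quad\text{for all }v.$$
Let $\Phi=\sum_\ell f(\omega_\ell,\theta_\ell)$. Then every statistic $S$ with at most $e^b$ values, $b\ge1$, satisfies
$$\mathbb E\,\|\mathbb E[\Phi\mid S]\|^2\lesssim b\,(K_1+nK_2).$$

*Proof.* Let $v_s$ be a unit vector along $\mathbb E[\Phi\mid S=s]$, and put $\Psi(w)=\max_s\langle v_s,w\rangle^2$. By Jensen's inequality, the left side is at most $\mathbb E\Psi(\Phi)$.

Write $\theta_\ell=G_\ell/|G_\ell|$ with standard Gaussian vectors $G_\ell$, and let $G'$ be an independent copy of $G=(G_\ell)_\ell$. For convex $\Psi$ and centered $\Phi$, the Maurey–Pisier inequality [20] states that
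$$\mathbb E\Psi(\Phi(G))\le\mathbb E\Psi\big(\tfrac\pi2\,d\Phi(G)\,G'\big).$$
We apply it conditionally on the $\omega_\ell$. Its proof integrates along the arc $G\sin t+G'\cos t$, which almost surely avoids the singular points $G_\ell=0$.

Let $T_\ell=df\,df^*$, evaluated at $(\omega_\ell,\theta_\ell)$. Given $G$ and the $\omega_\ell$, the vector $d\Phi(G)G'$ is centered Gaussian with covariance $\sum_\ell|G_\ell|^{-2}T_\ell$. The largest of $e^b$ squared centered Gaussians has mean at most $Cb$ times the largest variance. The radii $|G_\ell|$ are independent of the $T_\ell$, and $\mathbb E\max_\ell|G_\ell|^{-2}\le C/d$. Hence
$$\mathbb E\Psi(\Phi)\le CbM/d,\qquad M=\mathbb E\Big\|\sum_\ell T_\ell\Big\|_{\rm op}.$$

We bound $M$ by Rudelson's argument [21]. For random signs $\epsilon_\ell$ and fixed symmetric matrices of size $N$, the matrix Khintchine inequality [22] states that
$$\mathbb E\Big\|\sum\epsilon_\ell T_\ell\Big\|\le\Big(2\log(2N)\,\Big\|\sum T_\ell^2\Big\|\Big)^{1/2}.$$
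Our $T_\ell$ act on a space of dimension at most $nd$. They are positive, so $\|\sum T_\ell^2\|\le\max_\ell\|T_\ell\|\cdot\|\sum T_\ell\|$. Also $\|\mathbb ET_\ell\|\le dK_2$. Symmetrization and Cauchy–Schwarz now give
$$M\le ndK_2+C(dK_1M\log d)^{1/2}.$$
Thus $M\lesssim d(K_1+nK_2)$. ∎

### B.3 Information retained by the summary

Let $e=x_0/|x_0|$, and define
$$u=\sqrt d\,a\cdot e,\qquad\xi=e-(a\cdot e)a,\qquad\partial_e=d^{-1/2}\,\xi\cdot\nabla,\qquad\psi_a^>=\sum_{j>j_0}\psi^{(j)}_a.$$

**Lemma 4.** We have
$$\frac1d\int\mathbb E|U_{\nabla\psi_a}|^2\,d\pi\lesssim b\Big(L\tau+\frac1d\Big),\tag{7}$$
$$\int\mathbb E\,U_{\partial_e\psi_a^>}^2\,d\pi\lesssim\frac bd\Big(L\tau+\frac1d\Big).\tag{8}$$

*Proof.* We condition on $J$ and apply Lemma 3 to $S_J$.

**Step 1: proof of (7).** Let $f(z)$ be the function $a\mapsto d^{-1/2}\nabla\psi_a(z)$, an element of $L^2(\pi;\mathbb R^d)$. It has mean zero in $\theta$. Its derivative in $\theta$ along a unit vector $w$ is the tangential part of
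$$d^{-1/2}R\,\big(\psi''\,(a\cdot w)\,x+\psi'\,w\big).$$
This has norm $\lesssim1$, because $\int(a\cdot w)^2d\pi=1/d$. So $K_1\lesssim1/d$.

For a vector field $v$, let $v_{ji}$ be its coefficient along $\nabla Y_{ji}/\sqrt{d\mu_j}$. By (3), the coefficient of $Y_{ji}(\theta)$ in $\langle v,f\rangle$ is $t_j\sqrt{\mu_j}\,v_{ji}$. Bessel's inequality gives
$$\mathbb E_0\big[|\nabla_\theta\langle v,f\rangle|^2\mid\omega\big]=d\sum_{j,i}\mu_j^2t_j^2v_{ji}^2\le d\,\|v\|^2\sup_j\mu_j^2t_j^2.\tag{9}$$
By Lemma 2, $K_2\lesssim\tau$. This proves (7).

**Step 2: the coordinate along the query.** For (8), let $f(z)$ be the function $a\mapsto\partial_e\psi_a^>(z)$ in $L^2(\pi)$. Write $\theta=\rho e+\sqrt{1-\rho^2}\,\vartheta$, where $\vartheta$ is a unit vector orthogonal to $e$. Put $\bar f=\mathbb E_0[f\mid\omega,\rho]$. By the addition theorem,
$$\mathbb E_0[\psi^>_a\mid\omega,\rho]=\sum_{j>j_0}t_jD_jQ_j(a\cdot e)Q_j(\rho).$$
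Consequently $\mathbb E_0\|\bar f\|^2\le\mathbb E\sum_{j>j_0}\mu_jt_j^2\lesssim\tau/d$. Since $\bar f$ is centered, its contribution to (8) is $\lesssim L\tau/d$.

**Step 3: the remaining coordinates.** Apply Lemma 3 to $f-\bar f$, with $(\omega,\rho)$ in place of $\omega$ and $\vartheta$ in place of $\theta$. The term $\bar f$ does not affect derivatives in $\vartheta$.

The gradient in $\vartheta$ is no longer than the gradient in $\theta$. Thus (9), applied to the vector field $v\xi$ and to degrees $j>j_0$, gives $K_2\lesssim\tau/d$.

Write $\psi^>_a=\chi(a\cdot x)$, where $\chi$ depends on $\omega$. Parseval's identity gives $|t_1|\lesssim d^{-1/2}$ and $|t_2|\lesssim d^{-1}$. Hence $|\chi'(g)|\lesssim1+|g|$ and $|\chi''(g)|\lesssim1$. Explicitly,
$$f=d^{-1/2}\chi'(a\cdot x)\,\xi\cdot x,\qquad\xi\cdot x=R\rho-(a\cdot e)(a\cdot x).$$
Its derivative in $\vartheta$ along a unit vector $w\perp e$ is
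$$d^{-1/2}R\sqrt{1-\rho^2}\;(a\cdot w)\,\big[\chi''\,(\xi\cdot x)-\chi'\,(a\cdot e)\big].$$
By Hölder's inequality, the squared norm of this function is $\lesssim(1+d\rho^2)/d$. Since $\mathbb E\max_\ell d\rho_\ell^2\le C\log d$, we obtain $K_1\lesssim d^{-2}$. This proves (8). ∎

### B.4 Final proof of Theorem 1(1)

Let $\Gamma(a)=\mathbb E_a\varphi(S)$, so that $\partial_e\Gamma=\mathcal A_a[\partial_e\psi_a]$. Fix $\eta\in C_c^\infty(\mathbb R)$. We first show that
$$\int\eta(u)\,\partial_e\Gamma\,d\pi\to0.\tag{10}$$

**Step 1: degree one and degrees above $j_0$.** We have $\partial_e\psi_a^{(1)}=\sqrt d\,t_1\,\xi\cdot\theta$, whose second moment under $P_0$ is $\lesssim\tau$. By (5) and (8),
$$\int\mathcal A_a\big[\partial_e\psi_a^{(1)}+\partial_e\psi^>_a\big]^2d\pi\lesssim L\tau+\frac{bL\tau}d+\frac b{d^2}.\tag{11}$$
Since $b\lesssim m$, the right side is polynomially small in every case of the theorem. For odd $k$ this proves (10).

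**Step 2: degree two, for even $k$.** We have
$$\psi^{(2)}_a=a^\top Na,\qquad N=\tfrac12(d+2)\,t_2\,(d\,\theta\theta^\top-I).$$
For unit vectors $w,w'$, Lemma 2 gives $\mathbb E_0(w^\top Nw')^2\lesssim d^2\tau$. With $V=2Ne/d$,
$$\partial_e\psi_a^{(2)}=\sqrt d\;a\cdot V-\frac{2u}d\,a^\top Na.$$
By (5), the last term contributes $\lesssim\sqrt{L\tau}$ to (10).

The vector $V$ does not depend on $a$, and $\mathbb E_0(w\cdot V)^2\lesssim\tau|w|^2$. Put $A(a)=\mathcal A_a[V]\in\mathbb R^d$. Applying (5) in each direction gives $|A|\lesssim\sqrt{L\tau}$.

It remains to bound $\sqrt d\int\eta\,a\cdot A\,d\pi$. We remove the factor $\sqrt d$ by integrating by parts. Every $C^1$ function $h$ on the sphere satisfies $\int\nabla h\,d\pi=(d-1)\int h\,a\,d\pi$. Take $h=\eta(u)A_i$, read off coordinate $i$, and sum over $i$:
$$\sqrt d\int\eta\;a\cdot A\,d\pi=\frac d{d-1}\int\Big(\eta'\,\xi\cdot A+\frac{\eta}{\sqrt d}\sum_i(\nabla A_i)_i\Big)d\pi.\tag{12}$$
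The first term is $\lesssim\sqrt{L\tau}$. For the second, (6) gives
$$\sum_i(\nabla A_i)_i=\delta^{-2}\,\mathbb E_a\Big[\varphi(S)\sum_{\ell\in J'}V(z_\ell)\cdot U_{\nabla\psi_a}\Big].$$
Given $J$, $J'$ and $S_J$, the vectors $V(z_\ell)$ with $\ell\in J'$ are independent and centered. The square of the last display is therefore $\lesssim L\tau\,\mathbb E|U_{\nabla\psi_a}|^2$. By (7), the square of (12) is
$$\lesssim L\tau+(L\tau)^2b+\frac{bL\tau}d.$$
This is polynomially small, since $L\tau\le d^{-\varepsilon}/\sqrt m$ and $m\le d^2$. Together with (11), it proves (10).

**Step 3: from derivatives to the error.** We use Stein's identity. The divergence of $\xi$ on the sphere is $-(d-1)\,a\cdot e$, and $\partial_eu=1-u^2/d$. Hence
$$\int\eta(u)\,\partial_e\Gamma\,d\pi=\int\big(u\eta(u)-\eta'(u)\big)\,\Gamma\,d\pi+O(1/d).$$
Every $h\in C_c^\infty$ with $\mathbb Eh(G)=0$ equals $u\eta-\eta'$ for the compactly supported function
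$$\eta(u)=-e^{u^2/2}\int_{-\infty}^uh(v)e^{-v^2/2}dv.$$
Such functions $h$ approximate $\sigma$ in $L^1(\mathcal N(0,1))$. Since $\Gamma$ is bounded and $u$ converges in law to $G$, (10) implies $\int\sigma(u)\Gamma\,d\pi\to0$, uniformly in $x_0$.

Finally, $a\cdot x_0=u|x_0|/\sqrt d$ and $\sigma$ is Lipschitz, so $\mathbb E[\sigma(a\cdot x_0)\varphi(S)]\to0$. Thus every learner has $\mathcal E\ge1-o(1)$. The zero predictor has error $1$. ∎

## Appendix C. Proof of Theorem 2

Here $k$ is odd and $L\tau\to\alpha$.

**Step 1: the signal strength.** We show that $L\,\mathbb Et_1^2\to\beta$. Define $\tilde t_1(\omega)$ by $\int\Lambda(a\cdot x,y)\,a\,d\pi=\tilde t_1\theta$. Let $\mathbb E_\otimes$ denote expectation with $x$ and $y$ independent. Then $\mathbb Et_1^2=\mathbb E_\otimes[\mathbf 1_\Omega\,\tilde t_1^2/\bar\Lambda]$. By Lemma 2, this equals $(1+o(1))\,\mathbb E_\otimes\tilde t_1^2$ up to a negligible term.

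Mehler's identity gives
$$\mathbb E_\otimes[\Lambda(a\cdot x,y)\Lambda(a'\cdot x,y)]=1+\sum_{i\ge k}\lambda_i^2(a\cdot a')^i,$$
where $\sum_i\lambda_i^2<\infty$. For independent $a,a'\sim\pi$, it follows that
$$\mathbb E_\otimes\tilde t_1^2=\sum_{i\ge k}\lambda_i^2\,\mathbb E(a\cdot a')^{i+1}=(1+o(1))\,k!!\,\lambda_k^2\,\tau.$$

**Step 2: the upper bound.** Let $w=\sum_{\ell=1}^Lt_1(\omega_\ell)\theta_\ell$. Since $\mathbb E_a[\theta\mid\omega]=t_1a$, we have $\mathbb E_aw=(\beta+o(1))a$.

The covariance $\Sigma$ of $w$ has trace $\beta+o(1)$. Also $\|\Sigma\|_{\rm op}\lesssim1/d$, because the conditional density of $\theta$ is $\lesssim1$. Each summand has squared norm $\lesssim\tau$, so
$$\operatorname{Var}|w-\mathbb E_aw|^2\lesssim\operatorname{Tr}\Sigma^2+L\tau^2\lesssim1/d.$$
Thus, in probability,
$$a\cdot w\to\beta,\qquad|w|^2\to\beta^2+\beta.\tag{13}$$

Given $a$ and $w$, the pair $(a\cdot x_0,w\cdot x_0)$ is Gaussian, and its correlation tends to $\sqrt r$. Take
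$$\tilde y_\ell=L\,t_1(\omega_\ell)/R_\ell,\qquad F(o)=\mathbb E\,\sigma\Big(\frac o{1+\beta}+\sqrt{1-r}\,G\Big).$$
The head outputs $w\cdot x_0$. By Mehler's identity, the error tends to (2). Clipping the scores at $e^p$ has a vanishing effect.

**Step 3: a comparison model.** Keep the law of $\omega$, but give $\theta$ the conditional density proportional to $\exp(d\,t_1\,a\cdot\theta)$. Write $\mathbb E_a^*$ for this model and $t_j^*$ for its coefficients in (3). Rodrigues' formula gives
$$t_j^*=\frac{(d\,t_1)^j\;\mathbb E_a^*\big[(1-(a\cdot\theta)^2)^j\mid\omega\big]}{(d-1)(d+1)\cdots(d+2j-3)}.\tag{14}$$

The exponent equals $\gamma g$, where $g=a\cdot x$ and $\gamma=d\,t_1/R$. For uniform $\theta$, the variable $a\cdot\theta$ is sub-Gaussian with variance proxy $1/d$. Since $\log(1+\psi_a)\le C(\log d)^{2/3}$, its mean $t_1$ under $P_a$ is $O((\log d)^{1/3}/\sqrt d)$. Hence $|\gamma|\le C(\log d)^{1/3}$.

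Replace $g$ in the exponent by a smooth clipping of $g$ at level $(\log d)^{3/5}$. This changes the law negligibly. The clipped model has the form $(1+\psi_a^*)P_0$, where $(1+\psi_a^*)^{\pm1}$ and the derivative of $\psi_a^*$ in $g$ are $\lesssim1$ in absolute value.

In particular, $\mathbb E_a^*[(a\cdot\theta)^2\mid\omega]\lesssim1/d$. So (14) gives $(t_1^*-t_1)^2\lesssim\tau/d^2$, and $(t_j^*)^2\lesssim\tau^j\le\tau/d$ for $2\le j\le k$. Clipping changes these coefficients negligibly. The bound (4) applies to the clipped model for $j>k$. With Lemma 2, the clipped model therefore satisfies
$$\sup_j\mu_j(t_j^*-t_j)^2\lesssim\tau/d.\tag{15}$$

**Step 4: a narrow layer cannot distinguish the two models.** Apply Lemma 3 to the function $a\mapsto\psi_a^*-\psi_a$ in $L^2(\pi)$. Its derivative in $\theta$ along a unit vector $v$ is $R\,(a\cdot v)$ times a factor $\lesssim1$, so $K_1\lesssim1/d$. Expanding in harmonics as in (9) and using (15) gives $K_2\lesssim\tau/d$. Hence
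$$\int\mathbb E\,U_{\psi_a^*-\psi_a}^2\,d\pi\lesssim b/d\lesssim d^{-\varepsilon}.$$
Inequality (5) holds, with a common $\delta$, for every model $(1-s)\psi_a+s\psi_a^*$ with $0\le s\le1$. Integrating in $s$ gives
$$\int\big|\mathbb E_a^*\varphi(S)-\mathbb E_a\varphi(S)\big|\,d\pi\to0,$$
uniformly in $x_0$. The same holds for $\varphi^2$. Expanding the squared loss, we see that the error of $\varphi(S)$ differs by $o(1)$ between the two models.

**Step 5: the Bayes error of the comparison model.** The proof of (13) applies to the clipped model, and hence to the unclipped one. With $\hat w=w/|w|$, it gives $a\cdot\hat w\to\sqrt r$.

In the unclipped model, the posterior density of $a$ given all demonstrations is proportional to $\exp(d\,a\cdot w)$. Reveal $a\cdot\hat w$ and $x_0$ as well. The component of $a$ orthogonal to $w$ still has a uniform direction. The conditional law of $a\cdot x_0$ is therefore within $o_P(1)$, in Wasserstein distance, of $\mathcal N(\sqrt r\,\hat w\cdot x_0,\ 1-r)$. Moreover, $\hat w\cdot x_0$ is standard Gaussian.

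Every predictor thus has error at least
$$\mathbb E\operatorname{Var}\big[\sigma(\sqrt r\,G+\sqrt{1-r}\,G')\mid G\big]-o(1)=1-\sum_jc_j^2r^j-o(1),$$
where $G'$ is an independent copy of $G$. By Step 4, this bound holds for every one-layer learner of width $m$ in the original model. ∎

## Appendix D. Proof of Theorem 1(2) and Theorem 3

The constructions use the partial-trace statistics of [7] and power iteration on disjoint batches. Linear heads compute the batch averages, using the positions to select a batch.

Let $\mathrm{He}_k(x)$ be the Hermite tensor of order $k$. It satisfies
$$\mathbb E[\mathrm{He}_k(x)\mid a\cdot x]=\mathrm{He}_k(a\cdot x)\,a^{\otimes k},\qquad\mathbb E\langle\mathrm{He}_k(x),B\rangle^2\le k!\,\|B\|_F^2.$$
Since $\lambda_k\neq0$, there is a bounded function $\mathcal T$ with $\mathbb E[\mathcal T(Y)\mathrm{He}_k(G)]=1$. For $j\le k$ with the parity of $k$, let $Z_j$ be the contraction of $\mathcal T(y)\mathrm{He}_k(x)$ with $I^{\otimes(k-j)/2}$. Then
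$$\mathbb E[Z_j\mid a]=a^{\otimes j},\qquad\mathbb E[\langle Z_j,B\rangle^2\mid a]\le Cd^{(k-j)/2}\|B\|_F^2.\tag{16}$$

Put $g_0=a\cdot x_0$. For odd $k$ we estimate $g_0$ in probability and apply $\sigma$. For even $k$ we estimate $g_0^2$ and apply
$$v\mapsto\tfrac12\big(\sigma(\sqrt{v_+})+\sigma(-\sqrt{v_+})\big).$$
Both readouts are bounded and Lipschitz, so they give the stated errors. Clipping all intermediate quantities at a large power of $d$ enforces Assumption 2. It changes the prediction with vanishing probability.

### D.1 Width one

For odd $k$, average $Z_1\cdot x_0$ over the demonstrations. For even $k$, average $x_0^\top Z_2x_0$. By (16), the conditional mean is $g_0^{j_0}$ and the conditional variance is $O_P(d^{(k+j_0)/2}/L)$. This proves Theorem 1(2) for odd $k$, and for even $k$ when $m\le d^\varepsilon$.

### D.2 Even exponents

Let $\Pi$ project onto the first $q\le d$ coordinates, where $q\to\infty$. Put $\tilde a=\sqrt{d/q}\,\Pi a$, so that $|\tilde a|\to1$ in probability. Form $2T$ batches of size $n=\lfloor L/(2T)\rfloor$, and let $M_i$ be the average of $Z_2$ over batch $i$. Define
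$$v_1=\sqrt{d/q}\;\Pi M_1x_0,\qquad v_i=\frac dq\,\Pi M_i\Pi\,v_{i-1}\quad(2\le i\le T).$$
Define $v_i'$ in the same way from the other $T$ batches. Let $\kappa=d^{k/2+1}/(qn)$. We claim that
$$\kappa^T\sqrt q\to0\quad\Longrightarrow\quad v_T\cdot v_T'-g_0^2\to0\text{ in probability}.\tag{17}$$

Put $B_0=|x_0|^2/d$. For $i\ge1$, put $g_i=\tilde a\cdot v_i$ and $B_i=|v_i|^2/q$. Condition on $a$, $x_0$ and the earlier batches. By (16),
$$v_i=g_{i-1}\tilde a+\nu_i,$$
where $\nu_i$ is centered with covariance at most $C\kappa B_{i-1}\Pi$. Since $\kappa\to0$, induction gives
$$g_i=g_0+o_P(1),\qquad B_i=O_P(1/q+\kappa^i).$$
It follows that $v_T\cdot v_T'=g_0^2+o_P(1)+\nu_T\cdot\nu_T'$. The two noise vectors are conditionally independent. The conditional second moment of their inner product is therefore at most
$$C^2\kappa^2qB_{T-1}B_{T-1}'=O_P(1/q+\kappa^{2T}q).$$
This proves (17).

*One layer, $m>d^\varepsilon$.* Fix $T>1/(2\varepsilon)$ and take $q=\lfloor\sqrt{m/(2T)}\rfloor$. The heads output $\Pi M_1x_0$, the matrices $\Pi M_i\Pi$ for $2\le i\le T$, and their counterparts for the second chain. This uses width at most $2Tq^2\le m$. The readout performs the iteration. Since $\kappa=O(d^{-\varepsilon})$, (17) completes the proof of Theorem 1(2).

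*$T$ layers.* Take $q=d$, and let layer $i$ output $v_i$ and $v_i'$. Then $\kappa=O(d^{-1/(2T)-\varepsilon})$, so (17) proves Theorem 3 for even $k$.

### D.3 Odd exponents $k\ge3$

Use $T$ batches of size $n=\lfloor L/T\rfloor$, and put $\kappa=d^{k/2}/n$. Then $\kappa^T\sqrt d\to0$. Layer $1$ outputs the average $v_1$ of $Z_1$ over the first batch. Layer $i\ge2$ outputs the average $v_i$ of $Z_3[v_{i-1},v_{i-1}]$ over batch $i$.

By (16),
$$v_1=a+\nu_1,\qquad v_i=(a\cdot v_{i-1})^2a+\nu_i.$$
The noises are conditionally centered, with covariances at most $C\kappa d^{-1/2}I$ and $C\kappa d^{-3/2}|v_{i-1}|^4I$, respectively.

We prove by induction that
$$a\cdot v_i=1+o_P(1),\qquad|v_i-a|^2=o_P(1)+O_P(\kappa^i\sqrt d).$$
The case $i=1$ is immediate. If the claim holds for $i-1$, then $|v_{i-1}|^4=O_P(1+\kappa^{2i-2}d)$. Hence
$$(a\cdot\nu_i)^2=O_P(\kappa/\sqrt d),\qquad|\nu_i|^2=O_P\big(\kappa/\sqrt d+\kappa^{2i-1}\sqrt d\big),$$
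which gives the claim for $i$.

Thus $|v_T-a|\to0$ in probability. The query is independent of $(a,v_T)$, so $v_T\cdot x_0-g_0\to0$ in probability.

Both $T$-layer constructions read the batches in order and keep a bounded number of vectors in $\mathbb R^d$. This proves the last sentence of Theorem 3. ∎
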